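\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\SO{\mathsf{SO}}
\def\so{\mathfrak{so}}
\def\eps{\varepsilon}
\def\defeq{\mathrel{\mathop:}=}
\def\bx{\mathbf{x}}
\def\bp{\mathbf{p}}
\def\bc{\mathbf{c}}
\def\be{\mathbf{e}}

\title[Ellipse Rigidity for a Spherical Rolling Robot]{Ellipse Rigidity in the Optimal Control of a Spherical Rolling Robot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how far the integrability of Ohsawa's optimal control problem for a two-wheeled spherical robot extends when the orientation of the sphere is prescribed along with its position.
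The running cost may be the square of any smooth, strongly convex, not necessarily symmetric norm of the wheel speeds.
We show that the system of normal extremals is completely integrable if the dual unit circle of the norm, drawn in natural driving and turning coordinates, is an ellipse whose major axis is in the driving direction and whose eccentricity is the shell's share of the moment of inertia about the vertical.
For every other such norm, the reduced system has a transverse homoclinic orbit, and hence positive topological entropy, for suitable values of the conserved momenta.
This holds for all values of the parameters of the robot, and so each robot has, up to scale, at most one integrable cost given by a symmetric norm of this class.
\end{abstract}

\maketitle

\section{Introduction}
\subsection{Optimal Control of a Spherical Rolling Robot}
A hollow ball can be made to roll by driving a two-wheeled unit along its inner wall.
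This is the design of the \textit{Sphericle} of Bicchi et al.~\cite{Bi} and of the toy \textit{Sphero}.
Ohsawa~\cite{Oh} described its kinematics by a principal connection and considered the problem of moving its center between two points with the least value of $\int(u_1^2+u_2^2)\,dt$, where $u_1,u_2$ are the wheel speeds.
He proved that this problem is completely integrable~\cite[Theorem~6.1]{Oh}.
The final orientation of the sphere is left free there.
Can one prescribe it as well and keep integrability, perhaps at the price of changing the cost?

For the plate-ball system, Jurdjevic~\cite{Ju} integrated the problem with both position and orientation prescribed, and Ardentov, Lokutsievskiy, and Sachkov~\cite{ALS} solved its costate equations for an arbitrary compact convex set of controls surrounding the origin.
On the other hand, non-integrable sub-Riemannian problems are known on Carnot groups; see \cite{MSS,BBKM,LS}.
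The work closest in spirit to ours is that of Kruglikov, Vollmer, and Lukes-Gerakopoulos~\cite{KVL}.
Among the quadratic costs on a certain six-dimensional Carnot group, they find that the most symmetric one is integrable, and report computations showing that the others lack a final polynomial integral of low degree.

\subsection{Main Results and Outline}
We answer the above question for all costs given by smooth strongly convex norms.
Such a cost is encoded by its dual unit circle $C$, a closed plane curve of positive curvature, and the robot enters only through its choice of coordinates and the ratio $k=I_{\rm s}/(I_{\rm s}+J)$ formed from the moments of inertia of the shell and the drive unit; see Section~\ref{sec:problem}.
Our main result (Theorem~\ref{thm:main}) is a dichotomy.
Either $C$ is an ellipse of eccentricity $k$ with its major axis in the driving direction and the problem is completely integrable, or the reduced system has a horseshoe for suitable values of the momenta.
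In the second case, Ohsawa's four integrals cannot be completed to a full set of commuting real-analytic ones.
We do not assume that $C$ is analytic, symmetric, or close to an ellipse.

We first find the missing integral for the ellipse in Section~\ref{sec:integrable}.
In Section~\ref{sec:splitting}, we perturb the problem in which only the orientation is prescribed.
The Melnikov integral is then a translational displacement of the robot, and we see no way to evaluate it for a general $C$.
Instead we continue it to complex values of the angular momentum, and show that it blows up unless a certain circle is tangent to $C$ twice.
Section~\ref{sec:ellipse} shows that these double tangencies characterize the ellipse.

Finally, in Section~\ref{sec:rigidity}, we prove the dichotomy and draw two consequences for \cite{Oh}.
With the cost used there, the full problem is integrable exactly when $(w/h)^2+k^2=1$, where $w$ and $h$ locate the wheels (Corollary~\ref{cor:euclid}).
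Moreover, outside the integrable case, horseshoes occur as soon as one prescribes one coordinate of the center and the direction of one axis of the shell, along with the wheel angles (Corollary~\ref{cor:targets}).

As in \cite{Oh}, the results concern the Hamiltonian system of normal extremals.
We do not claim that long chaotic extremals are global minimizers, and we do not treat polygonal control sets.

\section{Optimal Control between Two Configurations}
\label{sec:problem}
\subsection{Kinematic Control System}
We use the model of \cite[Sections~2 and 3]{Oh}.
The shell has radius $r$, center $\bx\in\R^2$, and orientation $R\in\SO(3)$.
The wheels have radius $\rho$, angles $\varphi_i$, and speeds $u_i=\dot\varphi_i$.
They are $2w$ apart and touch the shell at depth $h$ below its center; all these lengths are positive.
With $I_{\rm s}>0$ and $J\ge0$ the moments of inertia of the shell and of the drive unit, we set
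\[
  k\defeq\frac{I_{\rm s}}{I_{\rm s}+J}\in(0,1].
\]
The value $k=1$ is the rough-ground limit of \cite[Remark~2.1]{Oh}.
Let us introduce the driving and turning speeds and the corresponding shape variables
\[
  v_1\defeq\frac{\rho}{2h}(u_1+u_2),\quad
  v_2\defeq\frac{\rho}{2w}(u_1-u_2),\quad
  s\defeq\frac{\rho}{2h}(\varphi_1+\varphi_2),\quad
  \psi\defeq\frac{k\rho}{2w}(\varphi_1-\varphi_2).
\]
Then $\psi$ is the heading of the unit, and the orientation obeys $\dot R=\hat\omega R$ with $\omega=-(v_1\cos\psi,\,v_1\sin\psi,\,(1-k)v_2)$, where $\hat\omega\mathbf{a}=\omega\times\mathbf{a}$.
In terms of $G\defeq R^T\exp(\psi\hat\be_3)$, the control system becomes
\begin{equation}
  \label{eq:system}
  \dot s=v_1,\qquad
  \dot\psi=kv_2,\qquad
  \dot\bx=rv_1(-\sin\psi,\cos\psi),\qquad
  \dot G=G(v_1\hat\be_1+v_2\hat\be_3).
\end{equation}
We regard $\psi$ as an angle, so that the configuration space is $Q\defeq\R\times\mathbb{S}^1\times\R^2\times\SO(3)=\{(s,\psi,\bx,G)\}$.

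\subsection{Cost and Dual Curve}
Throughout the paper, a \textit{norm} is a positively homogeneous function $N\colon\R^2\to\R$ of degree one that is positive and $C^\infty$ away from the origin, and whose square has positive-definite Hessian there.
We do not require $N(-v)=N(v)$.
The problem is
\begin{equation}
  \label{eq:OCP}
  \min_v\int_0^T\frac12N(v(t))^2\,dt
  \quad\text{subject to \eqref{eq:system}, with both end points in $Q$ fixed.}
\end{equation}
Let $N^*(\xi)\defeq\max\{\xi\cdot v\mid N(v)\le1\}$ be the dual norm, and define the \textit{dual curve}
\[
  C\defeq\{\xi\in\R^2\mid N^*(\xi)=1\}.
\]
It is a smooth closed convex curve of positive curvature surrounding the origin, and every such curve comes from a norm.

\subsection{Pontryagin Maximum Principle and Symmetry}
Let $\sigma,\ell,\bp$ be the costates of $s,\psi,\bx$, and let $M\in\R^3$ be the left-trivialized costate of $G$.
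Set
\[
  P(\psi)\defeq r(-p_1\sin\psi+p_2\cos\psi),\qquad
  \xi\defeq(\sigma+M_1+P,\ k\ell+M_3),
\]
and write $P'$ for $\partial P/\partial\psi$.
The normal extremals are the trajectories of the Hamiltonian $H\defeq\frac12N^*(\xi)^2$; we work on the connected open set $\{H>0\}\subset T^*Q$.
The control is the gradient $v$ of $\frac12(N^*)^2$ at $\xi$, and so it is an outward normal to $C$ at $\xi/\sqrt{2H}$.
The costates $\sigma$ and $\bp$ are constant, and
\begin{equation}
  \label{eq:reduced}
  \dot\psi=kv_2,\qquad
  \dot\ell=-v_1P',\qquad
  \dot M=M\times(v_1,0,v_2)=(M_2v_2,\ M_3v_1-M_1v_2,\ -M_2v_1).
\end{equation}
It follows that
\begin{equation}
  \label{eq:xi}
  \dot\xi=(M_2+kP')\,(v_2,-v_1).
\end{equation}
The vector $\Pi\defeq GM$ is conserved as well.
Its components satisfy the commutation relations of $\so(3)$, and they commute with all functions of $(\sigma,\bp,\psi,\ell,M)$.

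For fixed $\sigma$, $\bp$, and $\mu\defeq|M|>0$, the equations \eqref{eq:reduced} form a Hamiltonian system with two degrees of freedom and compact energy levels, which we call the \textit{reduced system}.
We say that it is \textit{chaotic} if the level $H=1/2$ contains a hyperbolic periodic orbit with a homoclinic orbit that is transverse within the level.
By the Smale--Birkhoff theorem~\cite[Theorem~6.5.5]{KH}, an iterate of a Poincar\'e map then has a horseshoe, and so the flow on this level has positive topological entropy.

The case $M=0$ is the problem of \cite{Oh}, whose integrals are $H,\sigma,p_1,p_2$ up to a constant factor.
Accordingly, we call \eqref{eq:OCP} \textit{completely integrable} if these four functions belong to a set of seven real-analytic functions on $\{H>0\}$ that are in involution and are independent on a dense open set.

\section{Integrable Costs}
\label{sec:integrable}
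Let us call a norm \textit{exceptional} if $k<1$ and
\begin{equation}
  \label{eq:exceptional}
  N(v)=A\sqrt{v_1^2+(1-k^2)v_2^2}+d\cdot v
\end{equation}
for some $A>0$ and $d\in\R^2$.
Since $N$ is the support function of $C$, this means that $C$ is the curve
\[
  (1-k^2)(\xi_1-d_1)^2+(\xi_2-d_2)^2=(1-k^2)A^2,
\]
an ellipse of eccentricity $k$ with its major axis parallel to the $\xi_1$-axis.

\begin{proposition}
  \label{prop:integrable}
  If $N$ is exceptional, then \eqref{eq:OCP} is completely integrable.
  The integrals are $H$, $\sigma$, $p_1$, $p_2$, $|\Pi|^2$, $\Pi_3$, and
  \[
    F_*\defeq\frac12L^2+\frac{1-k^2}{2}(\tilde\sigma+P)^2-k^2M_1P-kM_2P',
  \]
  where $\tilde\sigma\defeq\sigma-\sqrt{2H}\,d_1$ and $L\defeq k\ell-\sqrt{2H}\,d_2$.
\end{proposition}

\begin{proof}
  All seven functions are analytic on $\{H>0\}$.
  Set $\eta\defeq\xi-\sqrt{2H}\,d=(\tilde\sigma+M_1+P,\,L+M_3)$.
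  From \eqref{eq:reduced} and $P''=-P$, we obtain
  \begin{align*}
    \dot F_*&=-kv_1P'L+k(1-k^2)v_2P'(\tilde\sigma+P)-k^2v_2(M_2P+kM_1P')\\
    &\qquad-k(M_3v_1-M_1v_2)P'+k^2v_2M_2P\\
    &=kP'\left((1-k^2)\eta_1v_2-\eta_2v_1\right).
  \end{align*}
  This vanishes because the normal $v$ to the ellipse is parallel to $((1-k^2)\eta_1,\eta_2)$.
  The other brackets vanish by the symmetries noted above.

  By analyticity, it suffices to check independence at one point.
  Take $\bp=0$, $L\ne0$, $M_2\ne0$, and $\Pi$ not vertical.
  Then $dF_*=kL\,d\ell$ modulo $dH,d\sigma,dp_1,dp_2$.
  The gradients of $H$ and $|\Pi|^2=|M|^2$ with respect to $M$ are $(v_1,0,v_2)$ and $2M$, which are independent.
  Finally, $\Pi_3$ is the only one of the seven functions that depends on $G$, and its derivative with respect to $G$ is not zero.
\end{proof}

\begin{remark}
  Quadratic integrals of two coupled tops are classical; compare the Frahm--Schottky and Steklov cases on $\so(4)$, recalled in \cite{SW}.
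  We do not claim that the integrable system above is new as an abstract Lie--Poisson system.
  Our main concern is the converse of Proposition~\ref{prop:integrable}.
\end{remark}

\section{Splitting of Separatrices}
\label{sec:splitting}
\subsection{Circles Tangent to the Dual Curve}
Let $\gamma(\theta)$ be the point of $C$ with outward normal $n(\theta)\defeq(\cos\theta,\sin\theta)$.
Then $\gamma'=a\,n'$, where $a(\theta)>0$ is the radius of curvature.
Fix a direction $\alpha$, and set $a_0\defeq a(\alpha)$ and
\[
  y(\theta)\defeq(\gamma(\alpha)-\gamma(\theta))\cdot n(\alpha),\qquad
  b(\theta)\defeq\frac{|\gamma(\theta)-\gamma(\alpha)|^2}{2y(\theta)}.
\]
We have $y'=a\sin(\theta-\alpha)$, and $y>0$ except at $\theta=\alpha$.
The numerator and the denominator of $b$ both vanish to exactly second order at $\alpha$.
Hence $b$ is a smooth positive function on the circle, with $b(\alpha)=a_0$.
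The circle of radius $\mu$ that touches $C$ at $\gamma(\alpha)$ with the same outward normal has center $z\defeq\gamma(\alpha)-\mu\,n(\alpha)$, and
\begin{equation}
  \label{eq:V}
  V(\theta)\defeq\mu^2-|\gamma(\theta)-z|^2=2y(\theta)\,(\mu-b(\theta)).
\end{equation}
One radius will play a special role:
\begin{equation}
  \label{eq:resonant}
  \mu_\alpha\defeq(1-k^2\sin^2\alpha)\,a(\alpha).
\end{equation}
We call the direction $\alpha$ \textit{regular} if $\sin\alpha\ne0$ and $\mu_\alpha$ is not a critical value of $b$.
A value that $b$ does not attain is not critical.

\subsection{Circular Motions and Their Separatrices}
Suppose that $\sin\alpha\ne0$ and $\mu>\max b$, and define $\sigma$ and $\ell_0$ by $(\sigma,k\ell_0)=z$.
After a shift of $\psi$, we may assume that $P=\eps\cos\psi$ with $\eps=r|\bp|$.
On the level $H=1/2$, we write $\xi=\gamma(\theta)$, so that $v=|v|\,n(\theta)$ and
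\[
  (M_1,M_3)=\gamma(\theta)-(\sigma+\eps\cos\psi,\ k\ell).
\]
Thus the level is the hypersurface $\Sigma_\eps=\{M_1^2+M_2^2+M_3^2=\mu^2\}$ in the space of $(\theta,\psi,\ell,M_2)$.
In this section, a dot denotes the derivative with respect to the time $\tau$ defined by $d\tau=|v|\,dt$; this change does not affect whether the system is chaotic.
By \eqref{eq:reduced} and \eqref{eq:xi},
\begin{equation}
  \label{eq:level}
  a(\theta)\dot\theta=-M_2+k\eps\sin\psi,\qquad
  \dot\psi=k\sin\theta,\qquad
  \dot\ell=\eps\cos\theta\sin\psi,\qquad
  \dot M_2=(M_1,M_3)\cdot n'(\theta).
\end{equation}

Let $\eps=0$.
Then $\ell$ is conserved, and $M_2^2=V(\theta)$ on $\{\ell=\ell_0\}$.
Since $V>0$ except at $\alpha$, this set contains the periodic orbit and the homoclinic manifold
\[
  \Gamma_0\defeq\{\theta=\alpha,\ M=\mu(\cos\alpha,0,\sin\alpha)\},\qquad
  W_0\defeq\{\alpha<\theta<\alpha+2\pi,\ M_2=-\sqrt{V(\theta)}\},
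\]
where $\psi$ is arbitrary.
On $\Gamma_0$ the robot drives around a circle, or turns in place if $\cos\alpha=0$.
We have $M_3\neq0$ on $\Gamma_0$ and $M_2\ne0$ on $W_0$.
Hence, near $\Gamma_0\cup W_0$, the hypersurface $\Sigma_\eps$ is smooth and depends smoothly on $\eps$.

Near $\Gamma_0$, we may use $(\theta,M_2,\psi)$ as coordinates on $\Sigma_\eps$.
On $\Sigma_0$, the variable $\ell$ is a function of $(\theta,M_2)$, and it is critical at $(\alpha,0)$ because $V'(\alpha)=0$.
The linearized equations are therefore $a_0\,\delta\dot\theta=-\delta M_2$ and $\delta\dot M_2=(a_0-\mu)\,\delta\theta$.
So $\Gamma_0$ is hyperbolic, with exponents $\pm\lambda$, where
\[
  \lambda\defeq\sqrt{\mu/a_0-1}.
\]

\subsection{Melnikov Integral}
On $W_0$ we have $\dot\theta=\sqrt V/a$.
Along the orbit through $(\theta,\psi)=(\alpha+\pi,\psi_0)$, the heading is $\psi=\psi_0+\Psi(\theta)$ with
\[
  \Psi(\theta)\defeq\int_{\alpha+\pi}^{\theta}\frac{k\,a(t)\sin t}{\sqrt{V(t)}}\,dt.
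\]
Let us define
\begin{equation}
  \label{eq:D}
  D(\mu)\defeq\int_{-\infty}^{\infty}\sin(\theta-\alpha)\,e^{i\Psi}\,d\tau
  =\int_\alpha^{\alpha+2\pi}\frac{a(\theta)\sin(\theta-\alpha)}{\sqrt{V(\theta)}}\,e^{i\Psi(\theta)}\,d\theta.
\end{equation}
The following is an instance of Melnikov's method~\cite{Me}, which Holmes and Marsden~\cite{HM} applied to rigid bodies with attachments.

\begin{lemma}
  \label{lem:melnikov}
  If $D(\mu)\ne0$, then the reduced system is chaotic for all small $\eps>0$.
\end{lemma}

\begin{proof}
  The orbit $\Gamma_0$ continues to a hyperbolic periodic orbit $\Gamma_\eps$, which is a graph over $\psi$ with $\theta=\alpha+O(\eps)$.
  Compact pieces of its stable and unstable manifolds depend smoothly on $\eps$.
  Hence, for a small fixed $\delta>0$, they contain graphs over $(\theta,\psi)$ with $\theta\in[\alpha-\delta,\alpha+\pi]$ for the unstable manifold and $\theta\in[\alpha+\pi,\alpha+2\pi+\delta]$ for the stable one.

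  By \eqref{eq:level}, the function $\Lambda\defeq k\ell\sin\alpha+\eps\cos\alpha\cos\psi$ satisfies
  \[
    \dot\Lambda=-k\eps\sin(\theta-\alpha)\sin\psi.
  \]
  Its restrictions to the two graphs have the form
  \[
    \Lambda^{\rm u,s}=k\ell_0\sin\alpha+\eps\,j^{\rm u,s}(\theta,\psi)+O(\eps^2)
  \]
  in the $C^1$ sense.
  The leading term is constant, and so the terms of order $\eps$ give $dj^{\rm u,s}/d\tau=-k\sin(\theta-\alpha)\sin\psi$ along the unperturbed flow.
  In particular, $j^{\rm u}$ and $j^{\rm s}$ are constant on $\Gamma_0$.
  The two constants agree because both graphs contain $\Gamma_\eps$.
  Integrating along $W_0$, we obtain
  \[
    (\Lambda^{\rm u}-\Lambda^{\rm s})(\alpha+\pi,\psi_0)=-k\eps\operatorname{Im}\bigl(e^{i\psi_0}D(\mu)\bigr)+O(\eps^2).
  \]
  If $D(\mu)\ne0$, this function of $\psi_0$ has a simple zero for all small $\eps>0$.
  Near $W_0$ we have $M_2<0$ on the section $\{\theta=\alpha+\pi\}$, so the section is transverse to the flow and $(\psi,\Lambda)$ are coordinates on it.
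  The simple zero is therefore a transverse homoclinic point.
\end{proof}

\begin{remark}
  Identify $\R^2$ with $\mathbb{C}$.
  The point $\bx-(r/k)\cot\alpha\,e^{i\psi}$ is the center of the circle that the robot follows on $\Gamma_0$.
  By \eqref{eq:system}, it moves by $-ire^{i\psi_0}D/\sin\alpha$ along the homoclinic orbit.
  So the splitting is measured by a translational displacement, much like the holonomy of \cite[Section~5.1]{Oh}.
\end{remark}

\subsection{Complex Angular Momentum}
For $\mu<a_0$ the exponent $\lambda$ is imaginary, and $\mu_\alpha$ is the value at which $|\lambda|$ equals the turning frequency $k|\sin\alpha|$.
We show that $D$ detects this resonance.
Proving that a Melnikov integral is not zero by means of a complex singularity is a known idea; see, e.g., Delshams and Ram\'irez-Ros~\cite{DR}, where the singularity is in the time variable.
Here we complexify the parameter $\mu$, and so $C$ need not be analytic.

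\begin{lemma}
  \label{lem:pole}
  If $\alpha$ is regular, then $D(\mu)\ne0$ for some real $\mu>\max b$.
\end{lemma}

\begin{proof}
  Let $\mathcal U$ be the complement in $\mathbb{C}$ of the half-line $(-\infty,\max b]$ and of the closed disc with center $a_0$ and radius $a_0-\mu_\alpha=k^2a_0\sin^2\alpha$.
  It is a connected open set that contains all large real numbers as well as the ray $\{\mu_\alpha+i\delta\mid\delta>0\}$.
  For $\mu\in\mathcal U$, we define $\sqrt V\defeq\sqrt{2y}\sqrt{\mu-b}$ and $\lambda$ by the principal branch of the square root.
  Then
  \[
    \nu\defeq\frac{k\sin\alpha}{\lambda}\quad\text{satisfies}\quad|\nu|<1\quad\text{on }\mathcal U.
  \]

  Since $b(\alpha)>\mu_\alpha$, we may fix $t_0\in(0,\pi)$ such that $b>\mu_\alpha$ on $[\alpha-t_0,\alpha+t_0]$.
  We split the second integral in \eqref{eq:D} at $\theta_+\defeq\alpha+t_0$ and $\theta_-\defeq\alpha+2\pi-t_0$ into a middle part and two ends.
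  For $0\le t\le t_0$, we have $\sqrt{V(\alpha\pm t)}=t\,m_\pm(t,\mu)$, where $m_\pm$ is smooth in $t$, holomorphic in $\mu$, nowhere zero, and $m_\pm(0,\mu)=a_0\lambda$.
  Hence
  \[
    \frac{k\,a(\alpha\pm t)\sin(\alpha\pm t)}{\sqrt{V(\alpha\pm t)}}=\frac{\nu}{t}+g_\pm(t,\mu)
  \]
  with $g_\pm$ smooth in $t\in[0,t_0]$.
  The integrand of $D$ at $\theta=\alpha+t$ and at $\theta=\alpha+2\pi-t$ is therefore $(t/t_0)^{i\nu}B_+$ and $(t/t_0)^{-i\nu}B_-$, respectively, where
  \[
    B_\pm(t,\mu)\defeq\pm\frac{a(\alpha\pm t)\sin t}{t\,m_\pm(t,\mu)}
    \exp\left(i\Psi(\theta_\pm)\mp i\int_t^{t_0}g_\pm(t',\mu)\,dt'\right).
  \]
  As $|\nu|<1$, the integral converges locally uniformly, and so $D$ extends holomorphically to $\mathcal U$.

  Now let $\mu=\mu_\alpha+i\delta$ with $0<\delta\le1$; all the following bounds are uniform in $\delta$.
  We have $|\mu-b|^{-1/2}\le|\mu_\alpha-b|^{-1/2}$.
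  The right-hand side is integrable in $\theta$, because $\mu_\alpha-b$ has only simple zeros; this is where we use that $\alpha$ is regular.
  Hence $\Psi$ is bounded on $[\theta_+,\theta_-]$, and the middle part of $D$ is bounded.
  At the two ends, $|\mu-b|$ is bounded away from zero.
  It follows that $B_\pm$, $\partial_tB_\pm$, and $1/B_\pm(0,\mu)$ are bounded.
  Writing $B_\pm(t,\mu)=B_\pm(0,\mu)+O(t)$ and using $|\nu|<1$, we obtain
  \[
    D(\mu)=\frac{t_0\,B_+(0,\mu)}{1+i\nu}+\frac{t_0\,B_-(0,\mu)}{1-i\nu}+O(1).
  \]
  As $\delta\to0$, we have $\lambda\to ik|\sin\alpha|$, and so $i\nu\to\operatorname{sgn}(\sin\alpha)$.
  Exactly one of the two denominators tends to zero, and hence $|D|\to\infty$.
  Thus $D$ is not identically zero on $\mathcal U$, and by the identity theorem it cannot vanish for all large real $\mu$.
\end{proof}

Combining the two lemmas, we arrive at the following criterion.

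\begin{proposition}
  \label{prop:criterion}
  Suppose that $\alpha$ is a regular direction.
  Then there exist $\mu>0$ and $\eps_0>0$ such that the reduced system with $|M|=\mu$ and $\sigma=\gamma_1(\alpha)-\mu\cos\alpha$ is chaotic whenever $0<r|\bp|<\eps_0$.
\end{proposition}

\section{A Characterization of the Ellipse}
\label{sec:ellipse}
It remains to find the curves that escape the above criterion.

\begin{theorem}
  \label{thm:ellipse}
  If the dual curve of a norm $N$ has no regular direction, then $N$ is exceptional.
\end{theorem}

\begin{proof}
  If $k=1$, then $\mu_{\pi/2}=0$ is not a value of $b$, and so $\pi/2$ is regular.
  Hence $k<1$, and $\mu_\alpha>0$ for all $\alpha$.

  \textit{Step 1: Double tangency.}
  For every $\alpha$, set $z_\alpha\defeq\gamma(\alpha)-\mu_\alpha n(\alpha)$ and
  \[
    S_\alpha(\theta)\defeq(\gamma(\theta)-z_\alpha)\cdot n(\theta)-\mu_\alpha.
  \]
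  This $2\pi$-periodic function is the difference of the support functions of $C$ and of the tangent circle of radius $\mu_\alpha$.
  It satisfies
  \begin{equation}
    \label{eq:S-ODE}
    S_\alpha''+S_\alpha=a-\mu_\alpha,\qquad S_\alpha(\alpha)=S_\alpha'(\alpha)=0.
  \end{equation}
  Suppose that $\sin\alpha\ne0$.
  By hypothesis, $b(\theta)=\mu_\alpha$ and $b'(\theta)=0$ at some $\theta$, and $\theta\not\equiv\alpha$ because $b(\alpha)>\mu_\alpha$.
  Then \eqref{eq:V} with $\mu=\mu_\alpha$ gives $V(\theta)=V'(\theta)=0$, that is, $\gamma(\theta)-z_\alpha=\pm\mu_\alpha n(\theta)$.
  The minus sign would give $(\gamma(\alpha)-\gamma(\theta))\cdot n(\theta)=\mu_\alpha(1+n(\alpha)\cdot n(\theta))\ge0$, contrary to strict convexity.
  So the sign is plus, and we have shown:
  \begin{equation}
    \label{eq:T}
    \text{if $\sin\alpha\ne0$, then $S_\alpha$ has a multiple zero other than $\alpha$ modulo $2\pi$.}
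  \end{equation}
  This property is preserved when $C$ is dilated or is reflected in either coordinate axis.

  \textit{Step 2: Comparison with an ellipse.}
  Set $\Delta(\theta)\defeq\sqrt{1-k^2\sin^2\theta}$.
  The curve
  \[
    \gamma_E(\theta)\defeq\frac{1}{\Delta(\theta)}\left(\frac{\cos\theta}{1-k^2},\ \sin\theta\right)
  \]
  is an ellipse of eccentricity $k$ with its major axis on the $\xi_1$-axis, and its radius of curvature is $a_E=\Delta^{-3}$.
  For this curve, the function $S_\alpha$ is
  \[
    S^E_\alpha(\theta)=\frac{\Delta(\alpha)\Delta(\theta)-(1-k^2)-k^2\cos\alpha\cos\theta}{(1-k^2)\Delta(\alpha)}.
  \]
  Now $\Delta(\theta)$ is the length of the vector $(\sqrt{1-k^2},\,k\cos\theta)$.
  By the Cauchy--Schwarz inequality, $S_\alpha^E\ge0$, with equality exactly at $\theta\equiv\pm\alpha$.

  After dilating $C$, we may write $a=(1+f)a_E$ with $\min f=0$.
  Since the radius of curvature determines $C$ up to translation, it suffices to prove that $f\equiv0$.
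  Solving \eqref{eq:S-ODE}, we have
  \begin{equation}
    \label{eq:comparison}
    S_\alpha(\theta)=(1+f(\alpha))\,S_\alpha^E(\theta)+\int_\alpha^\theta(f(t)-f(\alpha))\,a_E(t)\sin(\theta-t)\,dt.
  \end{equation}

  \textit{Step 3: The zeros of $f$.}
  Let $f(\alpha)=0$.
  For $|\theta-\alpha|\le\pi$, the integral in \eqref{eq:comparison} is nonnegative, and it vanishes only if $f=0$ between $\alpha$ and $\theta$.
  Hence $S_\alpha\ge0$, and its zeros lie in $\{\pm\alpha\}$ modulo $2\pi$.
  If in addition $\sin\alpha\ne0$, then \eqref{eq:T} forces $S_\alpha(-\alpha)=0$.
  So $f$ vanishes on every arc of length at most $\pi$ that joins $\alpha$ to $-\alpha$.
  For $\alpha=\pm\pi/2$ there are two such arcs, and they cover the circle.

  Suppose from now on that $f\not\equiv0$; then $f(\pm\pi/2)>0$.
  Reflecting $C$ if necessary, we may assume that $f$ has a zero in $(-\pi/2,\pi/2)$.
  By the above, its zero set in $[-\pi/2,\pi/2]$ is an interval $[-\beta,\beta]$ with $0\le\beta<\pi/2$.

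  \textit{Step 4: Counting zeros.}
  We claim that $S_\beta$ has exactly four zeros on the circle, counted with multiplicity.
  If $\beta>0$, the zeros are $\pm\beta$, and they are double because $S_\beta\ge0$ and $S_\beta''(\pm\beta)=k^2a_E(\beta)\sin^2\beta>0$ by \eqref{eq:S-ODE}.
  If $\beta=0$, the only zero is $0$.
  As $f$ has a minimum there, \eqref{eq:S-ODE} gives
  \[
    S_0''(0)=0,\qquad S_0'''(0)=a'(0)=0,\qquad S_0''''(0)=a''(0)=f''(0)+3k^2>0,
  \]
  and so the multiplicity is four.

  The function $S_\alpha$ depends continuously on $\alpha$ in $C^4$.
  By Rolle's theorem, for $\alpha$ near $\beta$ it has at most four zeros with multiplicity; also $S_\alpha(\pi)>0$.
  If moreover $\alpha\neq0$, then \eqref{eq:S-ODE} and \eqref{eq:T} supply two distinct multiple zeros.
  These must be double and be the only zeros, so $S_\alpha$ does not change sign.
  The same argument applies near $-\beta$, and we conclude:
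  \begin{equation}
    \label{eq:positive}
    S_\alpha\ge0\quad\text{for all $\alpha\ne0$ sufficiently close to $\beta$ or $-\beta$.}
  \end{equation}

  \textit{Step 5: Contradiction.}
  For a small $\delta>0$, let $\alpha$ be a point at which $f$ attains its maximum over $[-\beta-\delta,\beta+\delta]$.
  Then $f(\alpha)>0$ and $\beta<|\alpha|\le\beta+\delta<\pi/2$; by reflection, we may assume that $\alpha>0$.
  Since $S^E_\alpha(-\alpha)=0$, equation \eqref{eq:comparison} gives
  \[
    S_\alpha(-\alpha)=\int_{-\alpha}^{\alpha}(f(t)-f(\alpha))\,a_E(t)\sin(t+\alpha)\,dt.
  \]
  The integrand is nonpositive, and it is negative at $t=0$.
  Hence $S_\alpha(-\alpha)<0$, which contradicts \eqref{eq:positive}.
\end{proof}

\section{Rigidity of Integrable Costs}
\label{sec:rigidity}
\subsection{Integrability or Chaos}
We can now state and prove the main result.

\begin{theorem}
  \label{thm:main}
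  Let $0<k\le1$, and let $N$ be a smooth strongly convex norm as in Section~\ref{sec:problem}.
  The optimal control problem \eqref{eq:OCP} is completely integrable if and only if $k<1$ and $N$ has the form \eqref{eq:exceptional}.
  In every other case, the following hold:
  \begin{enumerate}
  \item[(i)] There exist $\sigma\in\R$, $\mu>0$, and $\eps_0>0$ such that, whenever $0<r|\bp|<\eps_0$, the reduced system has a hyperbolic periodic orbit with a transverse homoclinic orbit on the level $H=1/2$.
    In particular, it has a horseshoe and positive topological entropy.
  \item[(ii)] If $H$ is real-analytic, then every real-analytic first integral on $\{H>0\}$ that does not depend on $s$ and $\bx$ is functionally dependent on $H,\sigma,p_1,p_2,\Pi_1,\Pi_2,\Pi_3$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Exceptional norms are covered by Proposition~\ref{prop:integrable}.
  Suppose that $N$ is not exceptional.
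  Then Theorem~\ref{thm:ellipse} provides a regular direction $\alpha$, and Proposition~\ref{prop:criterion} gives (i).

  For (ii), we adapt the classical argument that a transverse homoclinic orbit excludes analytic integrals; see Moser~\cite{Mo}.
  Let $\mathcal M$ be the connected $11$-dimensional quotient of $\{H>0\}$ by the translations in $s$ and $\bx$, and let $\Phi\defeq(H,\sigma,\bp,\Pi)\colon\mathcal M\to\R^7$.
  A fiber of $\Phi$ with $\Pi\ne0$ is a circle bundle over an energy level of the reduced system, where the circle rotates $G$ about $\Pi$.
  The map $\Phi$ is a submersion wherever the reduced vector field is not zero.

  Take a value $\bc_0$ of $\Phi$ that corresponds to $\Gamma_0$, with $\bp=0$.
  For $\bc$ in a small ball $\mathcal B$ around $\bc_0$, the orbit $\Gamma_0$ continues analytically to a hyperbolic periodic orbit $\Gamma(\bc)$.
  Its preimage in $\Phi^{-1}(\bc)$ is an invariant two-torus $\mathbb{T}(\bc)$.
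  During one period, $G$ rotates about $\Pi$ by an angle $\Theta(\bc)$, which we may choose to be analytic on $\mathcal B$.
  This function is not constant.
  In fact, on the orbit $\Gamma_0$ built from a nearby direction $\alpha'$, the matrix $G$ turns about $\Pi$ at unit speed in the time $\tau$, and so $\Theta\equiv2\pi/(k|\sin\alpha'|)$ modulo $2\pi$.
  Hence $\Theta/2\pi$ is irrational on a dense subset of $\mathcal B$.
  By (i) and the persistence of transverse intersections, $\Gamma(\bc)$ has a transverse homoclinic orbit for all $\bc$ in a nonempty open set $\mathcal B'\subset\mathcal B$.

  Let $F$ be an analytic first integral on $\mathcal M$, and take $\bc\in\mathcal B'$ with $\Theta(\bc)/2\pi$ irrational.
  Every orbit on $\mathbb{T}(\bc)$ is dense in it, so $F$ is equal to a constant $F_0$ there.
  By continuity, $F=F_0$ on the preimage of the whole unstable manifold of $\Gamma(\bc)$.
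  By the inclination lemma~\cite[Proposition~6.2.23]{KH}, this manifold contains infinitely many sheets that are disjoint from the local unstable manifold and converge to it in $C^1$.
  So on every short analytic arc in $\Phi^{-1}(\bc)$ that crosses the preimage of the local unstable manifold transversally, the zeros of $F-F_0$ accumulate at the crossing point.
  Therefore $F=F_0$ on a neighborhood of $\mathbb{T}(\bc)$ in $\Phi^{-1}(\bc)$.

  Now take a small analytic chart around a point of one of these tori, in which $\Phi$ is a projection with connected fibers.
  The function $F$ is constant on a dense set of these fibers, and hence on all of them.
  Thus $dF\wedge d\Phi_1\wedge\dots\wedge d\Phi_7$ vanishes on an open set, and so on all of $\mathcal M$.
  This proves (ii).

  Finally, suppose that \eqref{eq:OCP} were completely integrable; then $H$ is analytic.
  The seven integrals commute with $\sigma$ and $\bp$, and so do not depend on $s$ and $\bx$.
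  By (ii), at a generic point their differentials span the same seven-dimensional space as $d\Phi_1,\dots,d\Phi_7$.
  Then the brackets $\{\Pi_i,\Pi_j\}$ would all vanish at that point, which is false when $\Pi\ne0$.
\end{proof}

If $N(-v)=N(v)$, then $d=0$ in \eqref{eq:exceptional}.
So, up to scale, the only integrable cost given by a symmetric norm is
\begin{equation}
  \label{eq:the_cost}
  \frac{(u_1+u_2)^2}{h^2}+(1-k^2)\,\frac{(u_1-u_2)^2}{w^2}
\end{equation}
when $k<1$, and there is none in the rough-ground limit $k=1$.

\subsection{Euclidean Cost}
Let us return to the cost of \cite{Oh}.

\begin{corollary}
  \label{cor:euclid}
  With the running cost $\frac12(u_1^2+u_2^2)$, the problem \eqref{eq:OCP} is completely integrable if and only if
  \begin{equation}
    \label{eq:relation}
    \left(\frac{w}{h}\right)^2+\left(\frac{I_{\rm s}}{I_{\rm s}+J}\right)^2=1.
  \end{equation}
  Otherwise one may take $\sigma=0$ in Theorem~\ref{thm:main}(i), so the horseshoes remain when the final value of $\varphi_1+\varphi_2$ is left free.
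\end{corollary}

\begin{proof}
  The cost is $(h^2v_1^2+w^2v_2^2)/\rho^2$, which is exceptional exactly when $w^2/h^2=1-k^2$.
  The curve $C$ is the centered ellipse with semi-axes $A_1=\sqrt2h/\rho$ and $A_2=\sqrt2w/\rho$.
  For $\alpha=\pi/2$, we find
  \[
    b=\frac{A_1^2}{A_2}+\frac12\left(1-\frac{A_1^2}{A_2^2}\right)y,\qquad
    \mu_\alpha=(1-k^2)\frac{A_1^2}{A_2}.
  \]
  The only critical values of $y$ are $0$ and $2A_2$, and so those of $b$ are $A_1^2/A_2$ and $A_2$.
  Hence $\pi/2$ is regular unless \eqref{eq:relation} holds, and Proposition~\ref{prop:criterion} applies with $\sigma=0$.
  This is the transversality condition for a free final value of $s$.
\end{proof}

\subsection{Partially Prescribed Targets}
The group $\SO(3)\times\R^2$ acts by $(R,\bx)\mapsto(RR_0,\bx+\bx_0)$, with momentum map $(-\Pi,\bp)$.
Suppose that the target is prescribed only up to a closed subgroup $K$ with Lie algebra $\mathfrak k$; the problem of \cite{Oh} is the case $K=\SO(3)$.
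The transversality condition then says that $(-\Pi,\bp)$ lies in the annihilator $\mathfrak k^\circ$.

\begin{corollary}
  \label{cor:targets}
  Suppose that $N$ is not exceptional.
  If $K$ contains $\SO(3)$ or $\R^2$, then the equations \eqref{eq:reduced} with $(-\Pi,\bp)\in\mathfrak k^\circ$ reduce to Hamiltonian systems with one degree of freedom.
  For every other $K$, there exist $\sigma$ and $(-\Pi,\bp)\in\mathfrak k^\circ$ for which the reduced system is chaotic.
\end{corollary}

\begin{proof}
  If $K\supset\SO(3)$, then $M=0$, and only $(\psi,\ell)$ remains.
  If $K\supset\R^2$, then $\bp=0$, so $\ell$ is constant and $M$ moves on a sphere independently of $\psi$.

  Otherwise $\mathfrak k$ contains neither $\so(3)$ nor $\R^2$.
  It cannot project onto $\so(3)$, for then $[\mathfrak k,\mathfrak k]=\so(3)$.
  Hence $\mathfrak k^\circ$ contains an element $(\mathbf m,0)$ with $\mathbf m\ne0$, and also an element $(\mathbf m',\bp')$ with $\bp'\ne0$.
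  Rescale $(\mathbf m+t\mathbf m',t\bp')$ so that its first component has the length $\mu$ given by Theorem~\ref{thm:main}(i).
  For small $t\ne0$, the second component then satisfies $0<r|\bp|<\eps_0$.
\end{proof}

The choice $K=\SO(2)\times\R$ prescribes one coordinate of the center and the direction of one axis of the shell, and is already chaotic in this sense.

\begin{example}
  The robot used in the examples of \cite{Oh} has $h=0.75$, $w=0.8$, and $J/I_{\rm s}=5$, so that $k=1/6$.
  Since $w>h$, the relation \eqref{eq:relation} fails, and its full problem with the Euclidean cost has horseshoes.
  One may restore integrability by narrowing the track to $w=\sqrt{35}/8\simeq0.74$.
  Alternatively, by \eqref{eq:the_cost}, one may keep the robot as it is and use the cost
  \[
    (u_1+u_2)^2+\frac{875}{1024}\,(u_1-u_2)^2.
  \]
  Every symmetric smooth strongly convex norm whose square is not proportional to this one leads to a horseshoe.
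\end{example}

\end{document}
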